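# Plateaus in Hidden Markov Approximation and Order Estimation of a Mismatched Source

Claude

*Autonomous unpublished manuscript*

Abstract—**Let $D_k$ be the least divergence rate from a stationary ergodic source to a hidden Markov source (HMS) with at most $k$ states. We ask whether additional states always reduce a positive $D_k$. They need not. Every HMS is the unique best fit, up to any prescribed order, to another HMS of arbitrarily small entropy rate. Moreover, every finite pattern of small drops and exact plateaus occurs in the sequence $D_k$ of some binary HMS. A plateau is nevertheless very restrictive. If $r$ further states cannot improve a fit, then the fit reproduces the source exactly on blocks of length $r$, and the likelihood ratio of any $r$-state model to it has mean $O(n)$ on $n$ observations. On a long plateau, the difference between source and fit is a polynomial identity of matrices. These results settle a question of Liu and Narayan. Their mixture estimator can fail to converge to the best approximating order $k^*$. If, however, the plateau extends $k^*$ states beyond the prior bound on the order, it is strongly consistent for every stationary ergodic source. This margin is optimal up to a constant factor.**

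Index Terms—**Hidden Markov source, divergence rate, mismatched modeling, order estimation, mixture distribution, polynomial identity.**

## I. Introduction

A hidden Markov source (HMS) fitted to data is seldom the source that produced them. The merit of $k$ hidden states is then measured by $D_k$, the least divergence rate from the actual source to an HMS with at most $k$ states. This is also the least redundancy per symbol of a code based on such a model. The sequence $D_k$ is nonincreasing. This paper asks whether it can have a *plateau*, $D_k=D_{k+r}>0$, and what a plateau reveals about the source.

The question is prompted by the closing discussion of Liu and Narayan [16, Sec. V]. Given a bound $k_0$ on the order, they propose to estimate the least $k$ with $D_k=D_{k_0}$, and they remark that it may be smaller than $k_0$. Their illustration, however, uses Markov models in place of hidden Markov models, and its plateau can disappear once hidden states are allowed (Example 1 below). They leave open whether their order estimator converges to the proposed target.

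Two neighboring model classes suggest opposite answers. For Markov models plateaus are easy to arrange, since a model of short memory cannot see a distant dependence. For finite mixtures, Leroux [12] showed that each further component improves the fit to a true mixture until the fit is exact. The reason is the gradient inequality for projections onto convex families (Lindsay [15], Li [14]). An HMS has unbounded memory even with two states, and the class with $k$ states is not convex, so neither argument applies.

The consistency theorems of Kieffer [9], Gassiat and Boucheron [7], Gassiat and Rousseau [8], and Fuh and Pang [6] concern sources that belong to one of the candidate classes. Mevel and Finesso [17] and Douc and Moulines [4] treat maximum likelihood under mismatch within a fixed model. Finesso, Grassi, and Spreij [5] study best approximation by an HMS of a given size. They note that no expression for the divergence rate is available, and they minimize a finite-block substitute. We know of no earlier result on whether $D_k$ decreases strictly.

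We first derive necessary conditions for a plateau, together with converses. The method is to spend the extra states on a rarely used detour, in analogy with the gradient argument for mixtures. It requires no mixing of the source and no positivity or identifiability of the fit. We next construct plateaus of every length at every order, and compute $D_k$ exactly for a family of binary sources. Finally, we apply these results to the estimator of [16].

Section II fixes notation. The conditions are proved in Section III, and the constructions are given in Section IV. Section V treats order estimation, and Section VI lists what remains open.

## II. Preliminaries

Let $\mathcal X$ be an alphabet of size $q\ge2$. The observations $X_1,X_2,\ldots$ have a stationary ergodic law $P$ with entropy rate $H(P)$, and $E$ denotes expectation under $P$. We write $P(w)$ for the probability of a word $w$, $|w|$ for its length, and $\emptyset$ for the empty word. Logarithms are natural.

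Let $\Theta^k$ be the set of pairs $\theta=(A,B)$ of stochastic matrices $A=\{a_{uv}\}$ and $B=\{b_{vx}\}$, of sizes $k\times k$ and $k\times q$. Put
$$M_x(u,v)=a_{uv}b_{vx},\qquad M_{x_1\cdots x_n}=M_{x_1}\cdots M_{x_n},\qquad M_\emptyset=I.$$
The same product notation is used for any family of matrices indexed by $\mathcal X$. The probability of $w$ from initial state $s$ is $P_\theta(w|s)=\sum_vM_w(s,v)$.

If $A$ is irreducible, possibly periodic, with stationary law $\pi$, we call $R(w)=\pi M_w\mathbf 1$ an *HMS with $k$ states*. Let $\mathcal H_k$ be the set of HMS's with at most $k$ states. This is the model class of [16], since transient states may be added or deleted freely.

The sum $\|M\|$ of the entries of a nonnegative matrix is submultiplicative. By Kingman's theorem [10],
$$c(\theta)\triangleq\sup_n\Big(-\frac1nE\log\|M_{X_1^n}\|\Big)=-\lim_n\frac1n\log\|M_{X_1^n}\|\quad\text{a.s.},\tag{2.1}$$
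where the supremum is also a limit and may be infinite. For an HMS $R$ we have $\pi_{\min}\|M_w\|\le R(w)\le\|M_w\|$, so that
$$D(P\|R)\triangleq\lim_n\frac1nE\log\frac{P(X_1^n)}{R(X_1^n)}=c(\theta)-H(P).$$
Set $D_k=\inf_{R\in\mathcal H_k}D(P\|R)$.

The *mixture distribution* $Q_k$ is the average of $P_\theta(\cdot|s)$ over a uniform initial state $s$ and independent Dirichlet$(\frac12,\ldots,\frac12)$ rows of $A$ and $B$. We use two known facts.

*Lemma 2.1 (Csiszár; see [16, Lemma 3.4]):* There is a constant $C=C(k,q)$ such that, for all large $n$, all $R\in\mathcal H_k$, and all $w\in\mathcal X^n$,
$$R(w)\le Cn^{k(k+q-2)/2}Q_k(w).$$

*Lemma 2.2 (Paz [20]):* Two members of $\mathcal H_k$ that agree on all words of length $2k$ are equal.

The next lemma is proved in the Appendix, by a subadditivity argument in the manner of Leroux [13].

*Lemma 2.3:* The infimum defining $D_k$ is attained, and
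$$D_k+H(P)=\min_{\theta\in\Theta^k}c(\theta)=-\lim_n\frac1n\log Q_k(X_1^n)\quad\text{a.s.}$$

An HMS $R$ with $k$ states will be called *$r$-stable* if $D(P\|R)=D_{k+r}$. Thus, if $D_k=D_{k+r}$, every best fit in $\mathcal H_k$ is $r$-stable.

## III. Conditions for a Plateau via Rare Detours

We begin with a first-order condition for stability. A *weight with $r$ states* is a function $t\ge0$ on words, with $\sum_wt(w)<\infty$ and $t(\emptyset)$ arbitrary, such that for $m\ge1$
$$t(x_1^m)=\sum_{u_1,\ldots,u_m}\phi(u_1)\psi(u_m)\prod_{i=1}^{m-1}\gamma(u_i,u_{i+1})\prod_{i=1}^m\beta(u_i,x_i).$$
Here the $u_i$ range over a set of $r$ elements, and all factors are nonnegative.

For an HMS $R$ with parameter $\theta$, define
$$\rho(s,w,s')=\pi_s\,(M_wA)(s,s').$$
This is the probability that $R$ emits $w$ with state $s$ just before it and state $s'$ just after it. In particular, $\sum_{s,s'}\rho(s,w,s')=R(w)$.

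*Lemma 3.1:* Let $R$ be $r$-stable. There are numbers $\nu(s,w,s')\ge0$, vanishing wherever $\rho$ does, such that $\sum_{s,s'}\nu(s,w,s')=P(w)$ and
$$\sum_wt(w)\frac{\nu(s,w,s')}{\rho(s,w,s')}\le\sum_wt(w)\tag{3.1}$$
for all $s,s'$ and every weight $t$ with at most $r$ states. Here $0/0=0$.

*Proof:* Since $c(\theta)\le\log q$, we have $R(X_1^n)>0$ a.s. Draw $X_1^n$ from $P$, and then draw $S_0,\ldots,S_{n+1}$ from its conditional law under $\theta$ given $X_1^n$. Call $(i,w)$, where $0\le i\le n-|w|$, an *occurrence* for $(s,s')$ if
$$S_i=s,\qquad X_{i+1}^{i+|w|}=w,\qquad S_{i+|w|+1}=s'.$$
Let $N_n(s,w,s')$ be the number of such $i$, and let $N_n(s)$ count the visits to $s$ at times $0,\ldots,n$. Along a diagonal subsequence, the expectations of all these counts, divided by $n$, converge to limits $\nu(s,w,s')$ and $\nu(s)$. These have all the asserted properties except possibly (3.1).

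Fix $s,s'$ and $t$, scaled so that $\sum_wt(w)=1$. Then $t$ is the law of the word emitted by a terminating chain with at most $r$ states. To see this, delete the states that lie on no path of positive weight. Let $h(u)$ be the total weight of all continuations from $u$, including the letter emitted at $u$, and put $\bar\beta(u)=\sum_x\beta(u,x)$. The required chain has initial probabilities $\phi(u)h(u)$, emissions $\beta(u,x)/\bar\beta(u)$, transitions $\bar\beta(u)\gamma(u,v)h(v)/h(u)$, and stopping probabilities $\bar\beta(u)\psi(u)/h(u)$.

Define $\theta_\epsilon$, with at most $k+r$ states, as follows. On leaving $s$, with probability $\epsilon$ take a detour through this chain and then enter $s'$. Otherwise move according to $A$. Let $R_\epsilon$ be the output law from the initial distribution $\pi$. Stability and Lemma 2.3 give $c(\theta_\epsilon)\ge c(\theta)$, whence
$$\limsup_n\frac1nE\log\frac{R_\epsilon(X_1^n)}{R(X_1^n)}\le0.\tag{3.2}$$

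Fix $\ell$, and consider only occurrences with $|w|\le\ell$. Put $G_w=(M_wA)(s,s')$, and give the occurrence $o=(i,w)$ the value $y_o=\epsilon t(w)/G_w$. Two occurrences *conflict* if their intervals $[i,i+|w|]$ meet. Let
$$Z=\sum_I\prod_{o\in I}y_o,$$
where $I$ ranges over the conflict-free sets of occurrences, including the empty set.

For a fixed $I$, sum the $\theta$-probabilities of the paths having all the occurrences in $I$. Each occurrence contributes a factor $G_w$. Replacing these factors by $\epsilon t(w)$ gives the $\theta_\epsilon$-probability of taking detours exactly at $I$, apart from a factor $1-\epsilon$ for each ordinary departure from $s$. Consequently,
$$\frac{R_\epsilon(X_1^n)}{R(X_1^n)}\ge E\big[(1-\epsilon)^{N_n(s)}Z\,\big|\,X_1^n\big].\tag{3.3}$$

Each $y_o$ is $O(\epsilon)$, and each occurrence conflicts with boundedly many others, uniformly in $n$. Introduce the occurrences one at a time. Introducing $o$ replaces the current sum $Z$ by $Z+y_oZ'$, where $Z'$ is the sum over the sets not in conflict with $o$. Also $Z\le Z'\prod(1+y_{o'})$, the product being over the $o'$ in conflict with $o$. It follows that
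$$\log Z\ge(1-O(\epsilon))\sum_oy_o.$$
Jensen's inequality in (3.3), together with (3.2), now yields
$$0\ge\nu(s)\log(1-\epsilon)+\epsilon(1-O(\epsilon))\sum_{|w|\le\ell}t(w)\frac{\nu(s,w,s')}{G_w}.$$
Dividing by $\epsilon$, and letting $\epsilon\to0$ and then $\ell\to\infty$, we get
$$\sum_wt(w)\frac{\nu(s,w,s')}{G_w}\le\nu(s).\tag{3.4}$$

It remains to identify $\nu(s)$. With $t$ the indicator of $\emptyset$, (3.4) gives $\nu(s,\emptyset,s')\le\nu(s)a_{ss'}$. Both sides sum to one over $(s,s')$, so equality holds. Since $\sum_s\nu(s,\emptyset,s')=\nu(s')$, the vector $\nu(\cdot)$ is stationary for $A$ and hence equals $\pi$. Thus (3.4) is (3.1). □

*Proposition 3.2:* Let $P$ be stationary ergodic, and let $R$ be an $r$-stable HMS with $k$ states, $r\ge1$.

a) $P(w)=R(w)$ for all words of length at most $r$.

b) If $Q$ is any mixture of the laws $P_{\theta'}(\cdot|s_0)$ with $\theta'\in\Theta^r$, then for all $n$,
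$$E\,\frac{Q(X_1^n)}{R(X_1^n)}\le ek^2n.\tag{3.5}$$

c) If $r\ge kq(d+1)$, then for all $n$ and all real $d\times d$ matrices $Y_x$, $x\in\mathcal X$,
$$\sum_{w\in\mathcal X^n}\big(P(w)-R(w)\big)Y_w=0.\tag{3.6}$$

*Proof:* a) The indicator of a word $w$ is a weight with $|w|$ states. So (3.1) gives $\nu(s,w,s')\le\rho(s,w,s')$, and hence $P(w)\le R(w)$. Summing over the words of a given length forces equality.

b) By linearity we may take $Q=P_{\theta'}(\cdot|s_0)$. For $0\le\zeta<1$, the function $t(w)=(1-\zeta)\zeta^{|w|-1}Q(w)$, with $t(\emptyset)=0$, is a weight with $r$ states and total mass one. Sum (3.1) over $s,s'$ and use $\rho(s,w,s')\le R(w)$ to obtain
$$\sum_{m\ge1}(1-\zeta)\zeta^{m-1}E\,\frac{Q(X_1^m)}{R(X_1^m)}\le k^2.$$
Keep only the term $m=n$, and take $\zeta=1-1/n$.

c) First let the $Y_x$ be stochastic matrices of size $d+1$, and let $0<\zeta<1$. Then
$$t(w)=\zeta^{|w|}Y_w(i,j)\rho(s,w,s')$$
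is a weight with $kq(d+1)$ states. Its state records the state of $R$, the current letter, and the current matrix index. Summing (3.1) over $s,s'$ gives
$$\sum_w\zeta^{|w|}Y_w(i,j)P(w)\le\sum_w\zeta^{|w|}Y_w(i,j)R(w).$$
Summed over $j$, both sides equal $1/(1-\zeta)$. Equality therefore holds for each $j$, and comparing powers of $\zeta$ gives (3.6) for these matrices.

Any $d\times d$ matrices with small positive entries are the upper left corners of stochastic matrices whose last state is absorbing. Hence (3.6) holds on an open set of $d\times d$ matrices. Being polynomial in the entries, it holds for all of them. □

*Remark:* Equation (3.6) says that $\sum_{w\in\mathcal X^n}(P(w)-R(w))\,w$, read as a polynomial in noncommuting letters, is an identity of $d\times d$ matrices in the sense of Amitsur and Levitzki [1]. In particular, every probabilistic automaton with $d$ states accepts $X_1^n$ with exactly the same probability under $P$ as under $R$.

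Parts b) and c) have the following converses.

*Proposition 3.3:* Let $R$ be an HMS with $R(w)>0$ whenever $P(w)>0$. Then $D(P\|R)\le D_r$ under either of the following conditions:

a) $E[Q(X_1^n)/R(X_1^n)]\le e^{o(n)}$ for each $Q\in\mathcal H_r$;

b) $R$ is independent and identically distributed (IID), and (3.6) holds with $d=r$.

*Proof:* Under a), apply Jensen's inequality. Under b), let $Q(w)=\pi'M'_w\mathbf 1$. Take $Y_x=M'_x/R(x)$, with $Y_x=0$ if $R(x)=0$, padded with zeros to size $r$. By (3.6),
$$E\,\frac{Q(X_1^n)}{R(X_1^n)}=\sum_wP(w)\pi'Y_w\mathbf 1=\sum_wR(w)\pi'Y_w\mathbf 1\le1,$$
so a) holds. □

Thus, up to $k$ extra states, optimality in expected log-likelihood is equivalent to the much stronger looking bound (3.5). Plateaus that begin at order one are equivalent to matrix identities, up to a constant factor in size. The conditions also show that plateaus are exceptional.

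*Corollary 3.4:* a) If the matrix $\{P(uv)\}_{u,v\in\mathcal X^\ell}$ has rank greater than $k$, then $D_{k+2\ell}<D_k$.

b) If some letter $x$ has $P(x)<1$ and $\limsup_nn^{-1}\log P(x^n)=0$, where $x^n$ is the run of $n$ copies of $x$, then $D_{k+1}<D_k$ for every $k$. This applies to a residual set of stationary measures in the weak topology.

*Proof:* For $R\in\mathcal H_k$, the matrix $\{\pi M_uM_v\mathbf 1\}$ has rank at most $k$. So a) follows from Proposition 3.2a).

For b), suppose that $R$ is 1-stable. Then $R(x)=P(x)<1$, so $M_x\le A$ and $M_x\ne A$. As $A$ is irreducible, $R(x^n)$ decays exponentially. But (3.5), with $Q$ the constant source, gives $P(x^n)\le ek^2nR(x^n)$, a contradiction.

For each $j$, the stationary measures with $P(x^n)>e^{-n/j}$ for some $n\ge j$ form an open set. This set is dense, as one sees by mixing any measure with a little of the constant source. The ergodic measures are residual as well [19], and the last claim follows by intersecting these sets. □

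*Example 1:* The binary source of [16, Example 3] is $X_{n+3}=X_n+W_n$ modulo 2, with IID noise and $P(W_n=0)=\alpha$. No Markov model of memory at most two improves on the fair coin. For $\alpha>1/2$, however, two hidden states do. Otherwise the fair coin would be 1-stable, and (3.1), with $t(0^n)=2^{-n}$ for $n\ge1$ and $t=0$ elsewhere, would give $\sum_{n\ge1}P(0^n)\le1$. This is false, since $P(0^n)\ge2^{-n}$, with strict inequality for $n>3$.

*Example 2:* The smallest possible plateau occurs for a "rock–paper–scissors" chain. On $\mathcal X=\mathbb Z_3$, put $J(x,x\pm1)=\pm1$ and $J(x,x)=0$. Let $P$ be Markov with transition probabilities $(1+\epsilon J(x,x'))/3$, where $0<\epsilon\le1$. Then $D_1=D_2>D_3=0$.

Indeed, let $U$ be uniform IID and let $Q\in\mathcal H_2$. Under $Q$, the chain of pairs (state, letter) is reversible. Let $T_0$ be its kernel and $\mu$ its stationary law, and let $T$ be $T_0$ multiplied entrywise by $1+\epsilon J(x,x')$. Then
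$$E[Q(X_1^n)/U(X_1^n)]=\mu T^{n-1}\mathbf 1.$$
The operator $T-T_0$ is antisymmetric in $L^2(\mu)$. A Perron eigenvector $v$ of $T$ therefore satisfies $\langle v,Tv\rangle=\langle v,T_0v\rangle\le\langle v,v\rangle$. So $T$ has spectral radius at most one, and Proposition 3.3a) applies.

## IV. Sources with Prescribed Plateaus

Our first construction shows that a plateau can begin at any model and have any length, while the fit is very poor.

*Proposition 4.1:* Let $R\in\mathcal H_K$ and $\epsilon>0$. There is an HMS $P$ on the same alphabet such that $R$ is the unique minimizer of $D(P\|\cdot)$ over $\mathcal H_K$, and
$$H(P)<\epsilon,\qquad D(P\|R)>H(R)-\epsilon.$$
The hidden chain of $P$ is aperiodic if that of $R$ is.

*Proof:* Let $R$ have $k$ states and parameter $\theta$. Enlarging $K$, we may assume that $-\log\pi_{\min}<K\epsilon$.

Put $d=3K$, and let the $Y_x$ be $d\times d$ matrices of distinct commuting indeterminates. For $m\ge2$, the products $Y_w$, $w\in\mathcal X^m$, lie in a real vector space of dimension at most $\Gamma=d^2(m+1)^{qd^2}$. By Carathéodory's theorem for cones, there are numbers $\lambda(w)\ge0$, at most $\Gamma$ of them nonzero, with
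$$\sum_{w\in\mathcal X^m}\lambda(w)Y_w=\sum_{w\in\mathcal X^m}Y_w=\Big(\sum_xY_x\Big)^m.\tag{4.1}$$
This identity then holds for all real matrices of size at most $d$. Set $\lambda(x)=1$ for single letters.

Generate a sequence of words as follows. From a state $s$ of $R$, choose $w\in\mathcal X\cup\mathcal X^m$ and a new state $s'$ with probability $\frac12\lambda(w)M_w(s,s')$, and emit $w$. By (4.1), each of the lengths $1$ and $m$ has probability $\frac12$.

The output is a function of a finite Markov chain, whose state consists of the current choice $(s,w,s')$ and a position in $w$. The one-letter moves make this chain irreducible, and aperiodic if $A$ is. Let $P$ be its stationary output law. Bounding $H(P)$ by the entropy rate of the chain gives
$$H(P)\le\frac{2\log\big(k(\Gamma+q)\big)}{m+1}<\frac\epsilon2$$
for large $m$. Every word possible under $P$ is possible under $R$, so $D(P\|R)<\infty$.

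Let $P^0$ be the output law when the process starts at a word boundary with $s$ drawn from $\pi$. Then $P^0\ll P$. With this start, the first $j$ words are $w_1,\ldots,w_j$ with probability $2^{-j}\prod_i\lambda(w_i)\,R(w_1\cdots w_j)$. Let $n_j$ be their total length, and let $Q\in\mathcal H_d$ have transition matrix $A'$ and stationary law $\pi'$. By (4.1), the mean of $Q(X_1^{n_j})/R(X_1^{n_j})$ is at most
$$\sum_{w_1,\ldots,w_j}2^{-j}\prod_i\lambda(w_i)\,Q(w_1\cdots w_j)=\pi'\Big(\frac{A'+A'^m}2\Big)^j\mathbf 1=1.$$
By Markov's inequality and the Borel–Cantelli lemma, this ratio is eventually at most $j^2$. By (2.1), its logarithm divided by $n_j$ tends $P^0$-a.s. to $D(P\|R)-D(P\|Q)$. Hence $D(P\|R)=D_{3K}$.

Every minimizer in $\mathcal H_K$ is therefore $2K$-stable, and so agrees with $P$ on words of length $2K$. By Lemma 2.2, it equals $R$. Finally, (2.1) with $n=2K$ gives
$$c(\theta)\ge-\frac1{2K}\sum_{|w|=2K}R(w)\log\frac{R(w)}{\pi_{\min}}>H(R)-\frac\epsilon2,$$
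which proves the bound on $D(P\|R)$. □

*Remark:* With $R$ the fair coin, we obtain a binary HMS of nearly zero entropy rate on which no $K$-state model achieves any rate below one bit per symbol. Sources that fool small automata approximately are familiar from the work of Nisan [18], but a plateau requires exact equality. The use of a dimension count to meet linear constraints on a small support is classical; see, e.g., [11].

Our second construction gives $D_k$ explicitly. Let $0,1\in\mathcal X$, fix $L\ge2$, and put $p=2L+1$. A *frame* is a word $z0^L1$ with *data* $z\in\{0,1\}^L$. For a law $V$ on $\{0,1\}^L$, let $P_V$ be the HMS that emits IID frames with data law $V$, with a uniformly distributed time origin.

Partition $\{1,\ldots,L\}$ into intervals $I_j$ of lengths $\ell_j\ge2$. Let $\xi_j(z)=1$ if the bits at the two ends of $I_j$ agree, and $\xi_j(z)=-1$ otherwise. Given numbers $\epsilon_j\in[0,1)$ and a set $J$ of indices, put
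$$V_J(z)=2^{-L}\prod_{j\in J}\big(1+\epsilon_j\xi_j(z)\big),\qquad\ell(J)=\sum_{j\in J}\ell_j.$$
Let $F$ be the law $V_J$ for the set of all indices. Under $F$ the $\xi_j$ are independent, and $\log(1+\epsilon_j\xi_j)$ has mean
$$g_j=\frac{1+\epsilon_j}2\log(1+\epsilon_j)+\frac{1-\epsilon_j}2\log(1-\epsilon_j),$$
which increases continuously from zero with $\epsilon_j$. We take the $\epsilon_j$ so small that
$$\min_zF(z)>2^{-L-1},\qquad\sum_jg_j<\delta\triangleq2^{-L-7}.\tag{4.2}$$

*Proposition 4.2:* Let $P=P_F$. Let $N$ be the number of complete frames in $X_1^n$, and let $W_j$ be the sum of $\log(1+\epsilon_j\xi_j)$ over these frames. For each $r\ge0$,
$$\log Q_{p+r}(X_1^n)=-NL\log2+\max_{\ell(J)\le r}\sum_{j\in J}W_j+O(\log n)\quad\text{a.s.},\tag{4.3}$$
and
$$D_{p+r}=\frac1p\min_{\ell(J)\le r}\sum_{j\notin J}g_j.\tag{4.4}$$

The difficulty is to exclude models that save states by sharing them among different positions of the frame. We state the lemma that does this, prove the proposition, and then prove the lemma.

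Let $\mathcal V_r$ be the set of data laws of the following form. The bits $z_1,\ldots,z_L$ are emitted, conditionally independently, by the successive states of a time-inhomogeneous Markov chain. Its $i$th state ranges over a *layer* of $k_i\ge1$ elements, where $\sum_i(k_i-1)\le r$. Note that $P_V\in\mathcal H_{p+r}$ for $V\in\mathcal V_r$.

*Lemma 4.3:* Let $\hat F$ be a type (empirical law) of $N$ data words such that $\min_z\hat F(z)\ge2^{-L-1}$ and
$$\Delta\triangleq\inf_{V\in\mathcal V_r}D(\hat F\|V)\le\delta.$$
Let $\mathcal T$ be the set of strings of $N$ frames whose data have type $\hat F$. Then for every $\theta\in\Theta^{p+r}$ and every initial state $s$,
$$P_\theta(\mathcal T|s)\le(N+1)^Ce^{-N\Delta},\qquad C=2^L(p+r)^{p+1}.$$

*Proof of Proposition 4.2:* If $\ell(J)\le r$, then $V_J\in\mathcal V_r$. Indeed, two states in each layer of $I_j$, $j\in J$, suffice to carry the first bit of $I_j$ to its end. Lemma 2.1, applied to $P_{V_J}$, gives the lower bound in (4.3).

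For the upper bound, let $y$ be the string of complete frames and $\hat F$ its data type. The initial state of the mixture is uniform, so $Q_{p+r}(X_1^n)\le(p+r)Q_{p+r}(y)$. Since $\hat F\to F$ and $D(F\|V_\emptyset)=\sum_jg_j$, the hypotheses of Lemma 4.3 eventually hold, by (4.2).

Given $\hat F$ and the time origin, $y$ is uniform on $\mathcal T$. Markov's inequality and the Borel–Cantelli lemma show that eventually
$$Q_{p+r}(y)\le n^2Q_{p+r}(\mathcal T)/|\mathcal T|.$$
We also have $|\mathcal T|\ge(N+1)^{-2^L}e^{NH(\hat F)}$ [3]. Lemma 4.3 therefore gives
$$\log Q_{p+r}(X_1^n)\le N\sup_{V\in\mathcal V_r}\sum_z\hat F(z)\log V(z)+O(\log n)\quad\text{a.s.}\tag{4.5}$$

Given $V\in\mathcal V_r$, let $J$ index the intervals all of whose layers have at least two states. Then $\ell(J)\le r$. Each other interval contains a position $i$ with a single state, so that $z_1^{i-1}$, $z_i$, and $z_{i+1}^L$ are independent under $V$. We can thus cut each such interval between two of its positions so that $V$ is a product over the resulting pieces of $\{1,\ldots,L\}$.

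The product of the marginals of $F$ on these pieces is $V_J$. Writing a subscript $\Pi$ for the marginal on a piece $\Pi$, we obtain
$$\sum_z\hat F(z)\log\frac{V(z)}{V_J(z)}\le\sum_\Pi D(\hat F_\Pi\|F_\Pi)\le L\,D(\hat F\|F).$$
A type $\hat F$ has probability at most $e^{-ND(\hat F\|F)}$, and there are polynomially many types. Hence $ND(\hat F\|F)=O(\log n)$ a.s., and (4.5) yields (4.3).

Finally, divide (4.3) by $n$. Lemma 2.3 and $H(P)=(L\log2-\sum_jg_j)/p$ give (4.4). □

*Proof of Lemma 4.3:* We first assign states to positions in the frame. Define the sets of legal continuations from position $i$ by
$$\mathcal G_i=\begin{cases}\{0,1\}^{L-i+1}\,0^L1,&1\le i\le L,\\[2pt]0^{p-i}1\,\{0,1\}^L\,0^L1,&L<i\le p.\end{cases}$$
In a word of $\mathcal G_i$, the first copy of $0^L1$ ends at place $p-i+1$ if $i\le L+1$, and at place $2p-i+1$ otherwise. So no sequence begins with words from two different sets $\mathcal G_i$.

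Let $\Lambda_i$ be the set of states $u$ such that the output, counted from the letter emitted at $u$, begins with a word of $\mathcal G_i$ with probability greater than $\frac12$. The sets $\Lambda_i$ are disjoint.

If some $\Lambda_i$ is empty, each successive pair of frames is legal with conditional probability at most $\frac12$. Then $P_\theta(\mathcal T|s)\le2^{-\lfloor N/2\rfloor}\le2e^{-N\delta}$, which suffices. We may therefore assume that all the $\Lambda_i$ are nonempty, so that
$$\sum_{i\le L}(|\Lambda_i|-1)\le r.\tag{4.6}$$

For a state path with output in $\mathcal T$, let $\sigma$ be the empirical law of the $N$ tuples $(s_0,\ldots,s_p,x_1^p)$, one for each frame, where $s_0$ is the state preceding the frame. There are at most $(N+1)^C$ possible laws $\sigma$. Let $\mu$ be the law of such a tuple when $s_0$ has its $\sigma$-marginal and the rest is generated by $\theta$.

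The probability of the path and its output equals $e^{-ND(\sigma\|\mu)}$ times their probability under the kernel $\sigma(\cdot|s_0)$. So all paths and outputs with a given $\sigma$ have total probability at most $e^{-ND(\sigma\|\mu)}$. It suffices to prove $D(\sigma\|\mu)\ge\Delta$, and in doing so we may assume $D(\sigma\|\mu)\le\delta$.

Let $\mathcal A$ be the event that $x_1^p$ is a frame. Let $\mathcal E\subseteq\mathcal A$ be the event that, in addition, $s_i\in\Lambda_i$ for $1\le i\le L$. Put
$$\eta=\sigma(\mathcal A\setminus\mathcal E),\qquad\eta'=\mu(\mathcal A\setminus\mathcal E).$$
Given that $i$ is the first index in $\{1,\ldots,L\}$ with $s_i\notin\Lambda_i$, the event $\mathcal A$ has $\mu$-probability at most $\frac12$. Hence $\mu(\mathcal A^c)\ge\eta'$.

Let $\alpha(z)$ and $\beta(z)$ be the probabilities, under $\sigma$ and $\mu$ respectively, that $\mathcal E$ occurs with data $z$. Write $\Phi(a,b)=a\log(a/b)-a+b$, and recall that $\Phi(a,b)\ge(\sqrt a-\sqrt b)^2$. The log-sum inequality and the identity $\Phi(\eta,\eta')+\eta'=\Phi(\eta,2\eta')+\eta\log2$ give
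$$\begin{aligned}D(\sigma\|\mu)&\ge\sum_z\Phi(\alpha(z),\beta(z))+\Phi(\eta,\eta')+\mu(\mathcal A^c)\\&\ge\sum_z\Phi(\alpha(z),\beta(z))+\eta\log2.\end{aligned}\tag{4.7}$$

In particular, $\eta\le\delta/\log2$ and $(\sqrt{\alpha(z)}-\sqrt{\beta(z)})^2\le\delta$. Also $\hat F(z)-\eta\le\alpha(z)\le\hat F(z)$ and $\delta\le\hat F(z)/64$. Together these imply $\beta(z)\ge\hat F(z)/2$. Convexity of $\Phi$ in its first argument now gives
$$\Phi(\alpha(z),\beta(z))\ge\Phi(\hat F(z),\beta(z))-(\hat F(z)-\alpha(z))\log2.$$
Since $\sum_z(\hat F(z)-\alpha(z))=\eta$, the total loss is exactly offset by the last term of (4.7). With $V=\beta/\mu(\mathcal E)$, we conclude that
$$D(\sigma\|\mu)\ge\sum_z\Phi(\hat F(z),\beta(z))=D(\hat F\|V)+\Phi(1,\mu(\mathcal E))\ge D(\hat F\|V).$$

Conditioning $\mu$ on $\mathcal E$ restricts each $s_i$ to $\Lambda_i$ and each $x_i$ to $\{0,1\}$, for $i\le L$, and reweights by a function of $s_L$. It preserves the Markov property of $s_1,\ldots,s_L$ and the conditional independence of the emissions. By (4.6), $V\in\mathcal V_r$, and hence $D(\sigma\|\mu)\ge\Delta$. □

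*Corollary 4.4:* Let $m\ge1$ and $k=3(m+1)^2$. There is $d_0>0$ such that, for any $d_1,\ldots,d_m\in[0,d_0]$, some binary HMS has $D_{k+m}>0$ and
$$D_{k+j-1}-D_{k+j}=d_j,\qquad1\le j\le m.$$

*Proof:* Take $m+1$ intervals of lengths $\ell_j=m+j$, so that $p+m=k$. Choose $g_j=p(d_1+\cdots+d_j)$ for $j\le m$, and $g_{m+1}=d_0$. Condition (4.2) holds if $d_0$ is small. For $r=m+j$ with $0\le j\le m$, the sets allowed in (4.4) are the empty set and the singletons $\{i\}$ with $i\le j$. The claim follows. □

*Remark:* Proposition 3.2a) is sharp for every $r$. Take a single interval of length $L=r+1$, with $\epsilon_1>0$. By (4.4), $R=P_{V_\emptyset}$ is $r$-stable. Yet $P(z)-R(z)=(F(z)-2^{-L})/p\ne0$ for $z\in\{0,1\}^{r+1}$.

## V. Order Estimation of a Mismatched Source

Fix a bound $k_0$, and let $k^*$ be the least $k$ with $D_k=D_{k_0}$. This is the target proposed in [16, eq. (5.2)]. The estimator of [16, eq. (3.7)] is
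$$\hat k_n=\max\Big\{2\le j\le k_0:\ \log\frac{Q_j(X_1^n)}{Q_{j-1}(X_1^n)}>\frac{j(j+q-2)+5}2\log n\Big\},$$
with $\hat k_n=1$ if the set is empty.

*Proposition 5.1:* For every stationary ergodic $P$, $\liminf_n\hat k_n\ge k^*$ a.s. If moreover $D_{k_0}=D_{k_0+k^*}$, then
$$P(\hat k_n>k^*)=O(n^{-3}),$$
and $\hat k_n\to k^*$ a.s.

*Proof:* If $k^*>1$, Lemma 2.3 shows that $n^{-1}\log(Q_{k^*}/Q_{k^*-1})$ tends a.s. to $D_{k^*-1}-D_{k^*}>0$. This proves the first claim.

Under the further hypothesis, a best fit $R\in\mathcal H_{k^*}$ is $k_0$-stable. Suppose that $\hat k_n=j>k^*$. Since $R\in\mathcal H_{j-1}$, Lemma 2.1 and the definition of $\hat k_n$ give, for large $n$,
$$\frac{Q_j(X_1^n)}{R(X_1^n)}>C^{-1}n^{j+q/2+1}\ge C^{-1}n^4.$$
By (3.5) and Markov's inequality, this event has probability $O(n^{-3})$. Sum over $j$ and apply the Borel–Cantelli lemma. □

The bound $O(n^{-3})$ is the one obtained in [16, Lemma 4.2] for a correctly specified source. Here it holds with no assumption on the rate of mixing. Without a margin, however, the estimator can fail.

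*Proposition 5.2:* For each $\ell\ge2$, with $k_0=5\ell+4$, there is a binary HMS such that $k^*=5\ell+3$, $D_{k_0}=D_{k_0+\ell-1}>0$, and
$$\lim_nP(\hat k_n=k^*)=\lim_nP(\hat k_n=k^*+1)=\tfrac12.$$
Almost surely, $\hat k_n$ takes both values infinitely often.

*Proof:* In Proposition 4.2, take two intervals of lengths $\ell$ and $\ell+1$, with $\epsilon_1=\epsilon_2>0$. Then $p=4\ell+3$. By (4.4), $D_{p+r}$ equals $2g_1/p$ for $0\le r<\ell$, and $g_1/p$ for $\ell\le r\le2\ell$. This identifies $k^*$ and the plateau.

By Proposition 5.1, eventually $\hat k_n\in\{k^*,k^*+1\}$. Since $W_1>0$ eventually, (4.3) gives
$$\log\frac{Q_{k^*+1}(X_1^n)}{Q_{k^*}(X_1^n)}=\max\{W_2-W_1,0\}+O(\log n)\quad\text{a.s.}$$
Now $W_2-W_1$ is a sum of $N$ IID bounded, symmetric, nondegenerate variables. The central limit theorem and the law of the iterated logarithm complete the proof. □

Since $\ell-1=(k^*-8)/5$, the margin $k^*$ in Proposition 5.1 has the right order of growth. The same proof applies to any positive threshold that is $o(\sqrt n)$. That a tie between distinct mismatched models causes fluctuations of order $\sqrt n$ is well known from the work of Vuong [22] and of Sin and White [21]. What Lemma 4.3 supplies is a tie between *global* optima of different hidden Markov orders.

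## VI. Discussion

Hidden Markov models share a feature with each of their two neighbors. Like Markov models, they admit plateaus of any length. Like mixtures, they obey a likelihood ratio inequality whenever enough further states fail to help, and this inequality is what protects the order estimator.

Several questions are not settled here. Corollary 4.4 places an arbitrary pattern in a window of orders, and we have not described the possible sequences $D_1,D_2,\ldots$ in full. The sources of Proposition 5.2 have periodic hidden chains, as the model class of [16] permits. We do not know whether the estimator can fail for an HMS with $k^*=1$, nor the best constant in the margin.

Finally, one may ask for the least order of a non-IID HMS with $D_1=D_K$. It is three for $K=2$, by Example 2. For large $K$, Propositions 3.2c) and 3.3b) connect it with the size of the smallest branching program for a matrix identity, a problem raised by Bogdanov and Wee [2].

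## Appendix

*Proof of Lemma 2.3:* Equation (2.1) remains valid when $A$ is substochastic. Fix such a $\theta$ and a real number $\gamma<c(\theta)$. There are an integer $\ell$ and a real function $f$ on $\mathcal X^\ell$ with $f(w)>\log\|M_w\|$ for all $w$ and $Ef(X_1^\ell)<-\gamma\ell$. The first inequality persists on a neighborhood of $\theta$.

Cut $X_{a+1}^b$ into blocks of length $\ell$ at each of the $\ell$ possible offsets, and average the resulting bounds. By submultiplicativity and the ergodic theorem, almost surely
$$\log\|M_{X_{a+1}^b}\|\le\frac1\ell\sum_{i=a}^{b-1}f(X_{i+1}^{i+\ell})+O(1)\le-\gamma(b-a)+o(n),\tag{A.1}$$
uniformly over $0\le a\le b\le n$ and over that neighborhood.

Thus $c$ is lower semicontinuous, and it attains a minimum $C_k\le\log q$ on the compact set $\Theta^k$. A finite cover of $\Theta^k$ by such neighborhoods gives
$$\limsup_n\frac1n\log Q_k(X_1^n)\le-C_k\quad\text{a.s.}\tag{A.2}$$
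Adding to a model a copy of one of its states that is never entered leaves $c$ unchanged. Hence $C_k\le D_k+H(P)$.

Let $\theta$ attain $C_k$, and let $\theta_1,\theta_2,\ldots$ be its restrictions to the communicating classes of $A$. A path of length $n$ consists of at most $k$ stretches, each within one class. There are polynomially many choices of these classes and of the times of change. Applying (A.1) to each stretch gives $c(\theta)\ge\min_ic(\theta_i)$.

A minimizing class has finite $c$, so it contains a cycle, and its transition matrix is irreducible with positive row sums. Normalizing these rows can only increase the entries. We obtain $R\in\mathcal H_k$ with $D(P\|R)+H(P)\le C_k$. Therefore $R$ attains $D_k$, and $C_k=D_k+H(P)$. Lemma 2.1, applied to $R$, supplies the lower bound matching (A.2). □
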